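# BAYESIAN HISTOGRAMS UNDER BOUNDED VARIATION: A SHARP RATE FOR MOST SAMPLE SIZES

Claude

*Autonomous unpublished manuscript*

We study the Bayesian histogram with equal bins, a prior of geometric or Poisson type on their number, and Dirichlet weights whose parameters are bounded above and decay at most polynomially. The true density is bounded away from zero and has finite $p$-variation, $1\le p<2$. The usual bias bound leads to the Hellinger rate $(\log n/n)^{1/4}$. We show that convergence is strictly faster at every such density. Moreover, outside a set of sample sizes of upper logarithmic density $O(M^{-4p/(2-p)})$, the posterior and the Bayes estimator lie within $Mn^{-1/4}(\log n)^{(p-1)/(2p)}$ of the truth. For bounded variation the logarithm thus disappears. Examples, continuous and for $p=1$ monotone, show that neither this rate nor the order of the exceptional density can be improved. If the density has a jump, smoothing the histogram into a polygon destroys the gain.

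*AMS 2020 subject classifications.* Primary 62G07, 62G20; secondary 41A25, 11J13.

*Key words and phrases.* Bayesian histogram, bounded variation, Diophantine approximation, lower bound, polygon, posterior distribution.

**1. Introduction.** Let $X_1,\dots,X_n$ be independent draws from a law $P_0$ with density $f_0$ on $[0,1]$. We ask how well a Bayesian histogram can recover a fixed $f_0$ that need not be smooth, in the Hellinger metric $d_H(f,g)=\|\sqrt f-\sqrt g\|_2$.

Write $A_{1,k},\dots,A_{k,k}$ for the $k$ consecutive bins of length $1/k$. The prior $\pi$, studied by Scricciolo (2003), is specified in three steps:

(a) the number of bins $K$ has probability mass function $\rho$;

(b) given $K=k$, the weights $\mathbf W$ have law $\pi_k=\mathrm{Dir}(\alpha_{1,k},\dots,\alpha_{k,k})$;

(c) given $K=k$ and $\mathbf W=\mathbf w$, the observations have density $f_{k,\mathbf w}=\sum_{j}kw_j\mathbb I_{A_{j,k}}$.

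The Bayes estimator $\hat f_n$ is the posterior mean of $f_{K,\mathbf W}$. Our standing assumption is that, for positive constants and all $j,k$,

$$B_1e^{-\beta_1k\log k}\le\rho(k)\le B_2e^{-\beta_2k},\qquad \underline\alpha\,k^{-\nu}\le\alpha_{j,k}\le\bar\alpha. \tag{1}$$

Scricciolo (2003) obtains the rate $n^{-1/2}\log n$ when $f_0$ is itself a histogram with equal bins, and $n^{-1/3}(\log n)^{5/6}$ when $f_0$ is positive and Lipschitz. Both kinds of density have bounded variation. We determine what remains of these results when, positivity aside, only the variation is controlled. For $1\le p<2$ let

$$V_p(f)=\sup_{x_0<\dots<x_m}\Big(\sum_i|f(x_i)-f(x_{i-1})|^p\Big)^{1/p},$$

and let $\mathcal V_p$ be the class of densities that are bounded away from zero and have $V_p<\infty$.

On $\mathcal V_p$ the squared bias with $k$ bins is $O(1/k)$, and a single jump can make it this large. Balancing it against $k\log n/n$ gives the rate $(\log n/n)^{1/4}$. The posterior, however, can favor values of $k$ whose grid passes close to the places where $f_0$ changes quickly. We prove that such values always exist, however many jumps or singular parts $f_0$ has. For most sample sizes they give the rate

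$$\varepsilon_n=n^{-1/4}(\log n)^{(p-1)/(2p)}.$$

We then construct a continuous density at which $\varepsilon_n$ is the exact rate for all $n$, both for the posterior and for $\hat f_n$. A second example shows that the exceptional sample sizes do occur, with the frequency allowed by the upper bound.

The *polygon prior* of Scricciolo (2003) changes step (c). There $f_{k,\mathbf w}$ takes the value $kw_j$ at the midpoint of $A_{j,k}$, is linear between consecutive midpoints, and is constant on the two outer half-bins. For positive, twice continuously differentiable densities she obtains the improved bound $n^{-3/8}(\log n)^{7/8}$. We show that at every density in $\mathcal V_p$ with a jump, the polygon is strictly slower than the histogram.

Hölder densities are treated by Scricciolo (2007). The closest general result is that of Rousseau and Szabó (2020), who bound the rate of sieve priors, histograms included, by the balance between the bias and $k\log n/n$. The penalty of order $k\log n$ appears already in Hall and Hannan (1988). Our contribution is to evaluate this balance on $\mathcal V_p$ and to prove matching lower bounds. For kernel estimators at discontinuous densities, the order $n^{-1/4}$ is due to van Eeden (1985). Birgé and Rozenholc (2006) select among regular partitions by penalized likelihood, van der Pas and Ročková (2017) consider step regression functions that a partition represents exactly, and Simensen, Christensen and Hjort (2025) let the bins be unequal. We know of no earlier version of the approximation results in Propositions 1 and 3.

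Section 2 contains the rates and the examples, and Section 3 discusses their scope. The three propositions are proved in the Appendix.

**2. Convergence rate of the posterior.** Fix $1\le p<2$ and put $\theta=2/p-1\in(0,1]$, so that $\varepsilon_n^4=(\log n)^{1-\theta}/n$. Let $T_kf$ be obtained by averaging $f$ over each bin $A_{j,k}$, and let $e_k(f)=\|f-T_kf\|_2^2$. Then

$$k\,e_k(f)=\frac12\sum_{j=0}^{k-1}\int_0^1\!\!\int_0^1\Big|f\Big(\frac{j+t}k\Big)-f\Big(\frac{j+t'}k\Big)\Big|^2dt\,dt'\le V_p(f)^2. \tag{2}$$

We call the intervals $[2^s,2^{s+1})$, $s=0,1,\dots$, *blocks*. The bound in (2) can be improved somewhere in nearly every block.

PROPOSITION 1. *Let $V_p(f)<\infty$ and let $m\ge1$ be an integer. With at most $3m$ exceptions, every block contains an integer $k$ such that*

$$k\,e_k(f)\le V_p(f)^2\,(7/m)^{\theta}.$$

Looking at the blocks with $m\le s\le4m$, we see in particular that $\liminf_k k(\log k)^\theta e_k(f)<\infty$.

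The link with the posterior is an almost sure variant of Lemmas 2 and 3 of Rousseau and Szabó (2020). Put $\mathbf w_k^0=(P_0(A_{j,k}))_{j\le k}$ and

$$t_n=\min_{k\ge1}\big\{n\|f_0-f_{k,\mathbf w_k^0}\|_2^2+k\log n\big\}.$$

For histograms the squared norm is $e_k(f_0)$.

PROPOSITION 2. *Let $f_0\in\mathcal V_p$, and let $\pi$ be the histogram or the polygon prior, subject to (1). Then $\log n\le t_n=O(\sqrt{n\log n})$. There is a constant $C$, depending only on the prior and on $\inf f_0$, such that*

$$G_n=\{(k,\mathbf w):\ k\le Ct_n/\log n,\ \ d_H^2(f_0,f_{k,\mathbf w})\le Ct_n/n\}$$

*satisfies $\pi(G_n^c\mid X_1,\dots,X_n)\le1/n$ for all large $n$, $P_0^\infty$-almost surely.*

Let $S$ be a set of sample sizes. We call $\delta_n$ an *upper bound along $S$* if, $P_0^\infty$-almost surely as $n\to\infty$ in $S$,

$$\pi\big(d_H(f_0,f_{K,\mathbf W})\le\delta_n\mid X_1,\dots,X_n\big)\to1\quad\text{and eventually}\quad d_H(f_0,\hat f_n)\le\delta_n.$$

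A *lower bound along $S$* is defined by reversing both inequalities. The *exact rate* is $\delta_n$ if positive constant multiples of it are upper and lower bounds along all $n$. The upper logarithmic density of $S$ is

$$\bar d(S)=\limsup_{N\to\infty}\frac1{\log N}\sum_{n\in S,\ n\le N}\frac1n .$$

THEOREM 1. *Let $f_0\in\mathcal V_p$ and let $\pi$ be the histogram prior, subject to (1).*

(i) *For every $M>0$ there is a nonrandom set $E_M$, depending on $f_0$, such that $M\varepsilon_n$ is an upper bound along its complement and*

$$\bar d(E_M)\le C'M^{-4p/(2-p)}.$$

*The constant $C'$ depends only on the prior, $p$, $V_p(f_0)$ and $\inf f_0$.*

(ii) *For every $\eta>0$, $\eta(\log n/n)^{1/4}$ is an upper bound along all $n$.*

PROOF. By Proposition 2 and the convexity of $d_H^2$, the sequence $(C_0t_n/n)^{1/2}$ with $C_0=C+2$ is an upper bound along all $n$. Define

$$E_M=\{n\ge2:\ C_0t_n/n>M^2\varepsilon_n^2\}.$$

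For $2\le n\le N$ and $m\ge1$, put $\kappa=(m^{-\theta}n/\log N)^{1/2}$. Suppose that $\kappa\ge1$ and that its block is not one of the $3m$ exceptions in Proposition 1. The integer $k$ supplied there lies in $(\kappa/2,2\kappa)$, so

$$t_n\le\big(14V_p(f_0)^2+2\big)\,(m^{-\theta}n\log N)^{1/2}. \tag{3}$$

If $m$ is fixed and $N=n$, then $\kappa\to\infty$ and (3) holds for all large $n$. Since $m$ is arbitrary, (ii) follows.

For (i), fix $\delta>0$ and take $m=\lceil\delta\log N\rceil$ and $\sqrt N<n\le N$. For large $N$ we have $\kappa\ge1$, and (3) implies $C_0t_n/n\le C_1\delta^{-\theta/2}\varepsilon_n^2$, where $C_1$ does not depend on $\delta$. Choose $\delta=(C_1/M^2)^{2/\theta}$.

Then $E_M\cap(\sqrt N,N]$ is covered by $3m$ intervals of the form $[x,4x)$, one for each exceptional block. Each contributes at most $3$ to $\sum1/n$. Applying this to $N,N^{1/2},N^{1/4},\dots$ gives

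$$\sum_{n\in E_M,\ n\le N}\frac1n\le18\,\delta\log N+O(\log\log N).$$

As $4/\theta=4p/(2-p)$, this proves (i). $\square$

If $M_n\to\infty$, the set $\{n:C_0t_n/n>M_n^2\varepsilon_n^2\}$ is contained in each $E_M$ up to finitely many points. Hence $M_n\varepsilon_n$ is an upper bound outside a set of logarithmic density zero.

A lower bound requires a density that is poorly approximated for every $k$ in a long range. Because $\hat f_n$ averages over $k$, mixtures of histograms must approximate it poorly too.

PROPOSITION 3. *Let $L_1=3$, let $L_{r+1}\ge L_r+2^{r+1}$ be integers, and put $J_r=[2^{L_r},\,2^{L_r+2^{r+2}}]$. There is a continuous $f_0\in\mathcal V_p$ with values in $[1/2,3/2]$, nondecreasing if $p=1$, that has the following properties for all large $r$.*

(i) *For every integer $k\in J_r$, $\|f_0-T_kf_0\|_\infty\le2^{-r/p}/2$ and $e_k(f_0)\le2^{-r\theta}/k$.*

(ii) *Let $\bar k\in J_r$. For each integer $k\in[2^{L_r},\bar k]$, let $g_k$ be constant on the bins $A_{j,k}$, with $\|g_k-f_0\|_\infty\le2^{-r/p}$. Then every convex combination $g$ of the $g_k$ satisfies*

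$$\|g-f_0\|_2^2\ge c_0\,2^{-r\theta}/\bar k,$$

*where $c_0>0$ is an absolute constant.*

THEOREM 2. *There is a continuous $f_0\in\mathcal V_p$, nondecreasing if $p=1$, at which the exact rate is $\varepsilon_n$ for every histogram prior satisfying (1).*

PROOF. We first allow any sequence $(L_r)$ in Proposition 3. For $k\in J_r$, taking $g=T_kf_0$ gives $e_k(f_0)\ge c_02^{-r\theta}/k$. By (2) and $f_0\le3/2$, for all $\mathbf w$,

$$d_H^2(f_0,f_{k,\mathbf w})\ge e_k(\sqrt{f_0})\ge\frac{e_k(f_0)}6\ge\frac{c_02^{-r\theta}}{6k}. \tag{4}$$

For $n\ge3$, put

$$\kappa=\Big(\frac{2^{-r\theta}n}{\log n}\Big)^{1/2},\qquad\sigma_{n,r}^2=\frac{2^{-r\theta}}\kappa=\frac{\kappa\log n}n .$$

With $C$ from Proposition 2, fix $D>\max(2,3C,36C/c_0)$. Let $S_r$ be the set of $n$ for which $[\kappa/D,D\kappa]\subset J_r$. Equivalently,

$$2\log_2D\le\log_2(n/\log n)-2L_r-r\theta\le2^{r+3}-2\log_2D. \tag{5}$$

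Since $L_r\ge2^r$, we have $\log n\asymp L_r$ on $S_r$, and therefore

$$\sigma_{n,r}=2^{-r\theta/4}(\log n/n)^{1/4}\asymp(L_r/2^r)^{\theta/4}\,\varepsilon_n. \tag{6}$$

Let $n\in S_r$ with $r$ large. The choice $k=\lceil\kappa\rceil$ gives $t_n\le3\kappa\log n$. On $G_n$ we thus have $k\le D\kappa$ and $d_H^2\le3C\sigma_{n,r}^2$.

An integer $k<\kappa/D$ has a multiple $k'\in[\kappa/D,2\kappa/D]$, and a histogram with $k$ bins is also one with $k'$ bins. For such $k$, (4) gives $d_H^2\ge c_0D\sigma_{n,r}^2/12>3C\sigma_{n,r}^2$. Consequently, using (4) again, on $G_n$

$$\kappa/D\le k\le D\kappa,\qquad\frac{c_0}{6D}\,\sigma_{n,r}^2\le d_H^2(f_0,f_{k,\mathbf w})\le3C\sigma_{n,r}^2. \tag{7}$$

We turn to the Bayes estimator. If $N_{j,k}$ is the number of observations in $A_{j,k}$, the posterior mean given $K=k$ is

$$g_k=\sum_j\frac{k(N_{j,k}+\alpha_{j,k})}{n+\sum_i\alpha_{i,k}}\,\mathbb I_{A_{j,k}}.$$

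Bernstein's inequality and the Borel–Cantelli lemma show that, almost surely for large $n$,

$$\max_{k\le D\sqrt n}\|g_k-T_kf_0\|_\infty\le n^{-1/5}.$$

On $S_r$ we have $2^{-r/p}\ge2^{-r}\gtrsim1/\log n$. So the $g_k$ with $2^{L_r}\le k\le D\kappa$ satisfy the hypothesis of Proposition 3(ii), and they are bounded by $2$.

Let $g$ be the posterior mean given $\kappa/D\le K\le D\kappa$. Then $d_H^2(f_0,g)\ge\|f_0-g\|_2^2/8\gtrsim\sigma_{n,r}^2$, while

$$d_H^2(g,\hat f_n)\le\|g-\hat f_n\|_1\le2/n=o(\sigma_{n,r}^2).$$

The matching upper bound follows from (7) by convexity. Hence, almost surely, for all large $r$ and all $n\in S_r$,

$$d_H(f_0,\hat f_n)\asymp\sigma_{n,r}, \tag{8}$$

with nonrandom constants.

Finally take $L_r=2^{r+1}-1$. By (5), $S_r$ corresponds to values of $\log_2(n/\log n)$ between $4\cdot2^r+O(r)$ and $12\cdot2^r+O(r)$. These sets cover all large $n$, and $\sigma_{n,r}\asymp\varepsilon_n$ by (6). $\square$

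The rate in Theorem 1(i) therefore cannot be lowered, even along a subsequence. The next example shows that the bound on the exceptional set has the right order, and that part (ii) admits no quantitative improvement.

THEOREM 3. *Let $\eta_n\to0$ be positive. There is a continuous $f_0\in\mathcal V_p$, nondecreasing if $p=1$, with the following properties under every histogram prior satisfying (1).*

(i) *For some $c>0$ and every $M\ge1$, $M\varepsilon_n$ is a lower bound along a set $S$ with $\bar d(S)\ge cM^{-4p/(2-p)}$.*

(ii) *The sequence $\eta_n(\log n/n)^{1/4}$ is a lower bound along an infinite set.*

PROOF. Put $u_r=L_r/2^r$. We choose $(L_r)$ in stages. At the first index $r$ of stage $i$, take $L_r$ so large that

$$u_r\ge i+3,\qquad\sup_{n\ge2^{L_r}}\eta_n\le2^{-r\theta/4}/i.$$

Then use the least permitted increments, so that $u_{r+1}=u_r/2+1$, until $u_r<3$. Start the next stage at the following index.

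Every $n\in S_r$ is at least $2^{L_r}$. So (6)–(8), applied at the first index of each stage, prove (ii).

By (5), $\sum_{n\in S_r}1/n\gtrsim2^r$ for large $r$, whereas $\log\max S_r\asymp L_r$. For each $u\ge3$, every sufficiently late stage contains an $r$ with $u\le u_r\le2u$. The union $S$ of the corresponding sets $S_r$ has $\bar d(S)\gtrsim1/u$. By (6)–(8), $c'u^{\theta/4}\varepsilon_n$ is a lower bound along $S$, with $c'$ independent of $u$. Taking $u=\max\{3,(M/c')^{4/\theta}\}$ proves (i). $\square$

A polygon is continuous, so it cannot exploit a jump that falls on a grid point.

THEOREM 4. *Let $f_0\in\mathcal V_p$ have different one-sided limits at some $x_0\in(0,1)$. Under the polygon prior, subject to (1), the exact rate is $(\log n/n)^{1/4}$.*

PROOF. Put $\kappa=(n/\log n)^{1/2}$. By Proposition 2, $k\lesssim\kappa$ and $d_H^2\lesssim1/\kappa$ on $G_n$. With convexity, this gives the upper bound.

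For $(k,\mathbf w)\in G_n$, let $q_j$ be the mass that $f_{k,\mathbf w}$ gives to $A_{j,k}$. Then

$$\big(\sqrt{q_j}-\sqrt{P_0(A_{j,k})}\big)^2\le d_H^2(f_0,f_{k,\mathbf w})\lesssim1/k.$$

Since $f_0$ is bounded and $q_j\ge3w_j/4$, we obtain $kw_j\lesssim1$. So all polygons in $G_n$ are bounded by a constant $B$ and are $B\kappa$-Lipschitz. The same holds for the posterior mean given $G_n$.

Let $g$ be any of these functions and let $\Delta=|f_0(x_0+)-f_0(x_0-)|$. For large $n$ and $0<t<\Delta/(8B\kappa)$,

$$|g(x_0+t)-g(x_0-t)|\le\Delta/4,\qquad|f_0(x_0+t)-f_0(x_0-t)|\ge\Delta/2.$$

Integrating over $t$ gives $d_H^2(f_0,g)\gtrsim\|f_0-g\|_2^2\gtrsim1/\kappa$. The squared Hellinger distance between $\hat f_n$ and the posterior mean given $G_n$ is at most $2/n$, so the lower bound extends to $\hat f_n$. $\square$

REMARK 1. If $f$ is constant apart from a jump of size $\Delta$ at $\xi$, then $ke_k(f)=\Delta^2\{k\xi\}(1-\{k\xi\})$, where $\{\cdot\}$ is the fractional part. For $\xi=1/3$ this equals $2\Delta^2/9$ whenever $k$ is a power of two. Proposition 1 thus fails for the binary partitions used by Barron, Schervish and Wasserman (1999). For $\xi=1/(2\bar k)$ we get $e_k(f)\ge\Delta^2/(4\bar k)$ for all $k\le\bar k$, so the exceptional blocks must depend on $f$.

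REMARK 2. The ordinary histogram with $k$ bins has integrated mean squared error $e_k(f_0)+(k-\|T_kf_0\|_2^2)/n$. At the density of Theorem 2, $e_k(f_0)\asymp k^{-1}(\log k)^{-\theta}$. The smallest root error over $k$ is therefore of order $n^{-1/4}(\log n)^{-\theta/4}$, and the posterior is slower by the factor $(\log n)^{1/4}$. For $p=1$ the arithmetic gain and the logarithmic cost of the prior cancel exactly.

**3. Closing remarks.** The Lipschitz condition behind the rate $n^{-1/3}(\log n)^{5/6}$ cannot be relaxed to continuity and monotonicity. One fixed density of this kind holds both the posterior and its mean at $n^{-1/4}$, whereas the monotone maximum likelihood estimator attains $n^{-1/3}$ in Hellinger distance (van de Geer, 1993). Scricciolo (2003) also raises the question of when smoothing helps. Theorems 1(ii) and 4 show that polygonal smoothing is harmful at every density in $\mathcal V_p$ with a jump.

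Our proofs use the lower bound on $f_0$ to compare $L_2$, Hellinger and $\chi^2$ distances, and we make no claim for densities that vanish. We have also not treated priors outside (1), or the sharpness of the known rates at Lipschitz densities.

## APPENDIX

Write $\langle x\rangle$ for the distance from $x$ to the nearest integer. The proof of Proposition 1 rests on the following lemma. Its coloring is the one in Dirichlet's approximation theorem, and $\mathcal B$ is a Bohr set; see Tao and Vu (2006), Section 4.4.

LEMMA 1. *Let $\xi_1,\dots,\xi_m$ be real numbers, let $q_1,\dots,q_m$ be positive integers, and let $Q=\prod_iq_i$. At most $\log_2Q$ blocks are disjoint from*

$$\mathcal B=\{k\in\mathbb N:\ \langle k\xi_i\rangle\le1/q_i\text{ for all }i\}.$$

PROOF. Give the integer $z$ the color $(\lfloor q_i\{z\xi_i\}\rfloor)_{i\le m}$. There are at most $Q$ colors, and a positive difference of two integers of the same color belongs to $\mathcal B$.

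Let $\chi_s$ be the largest size of a one-colored subset of $2^s$ consecutive integers. Then $\chi_0=1$, $\chi_{s+1}\le2\chi_s$ and $\chi_s\ge2^s/Q$.

Suppose that $[2^s,2^{s+1})$ misses $\mathcal B$. A one-colored set of diameter less than $2^{s+1}$ then has diameter less than $2^s$, so $\chi_{s+1}=\chi_s$. If this happens for $b$ of the first $s$ blocks, then $2^s/Q\le\chi_s\le2^{s-b}$, that is, $b\le\log_2Q$. $\square$

PROOF OF PROPOSITION 1. We begin with the distribution function $F$ of a probability measure $\mu$ on $[0,1]$. For $1\le i\le m$, let $\xi_i=\inf\{x:F(x)\ge i/m\}$, and let $q_i$ be the largest power of two dividing $i$. Then $\log_2Q=\sum_{s\ge1}\lfloor m/2^s\rfloor<m$, so fewer than $m$ blocks miss $\mathcal B$.

Let $k\in\mathcal B$ and let $(a,b)$ be the interior of one of the $k$ bins. Put $w=\mu((a,b))$ and $N(t)=\mu((a,a+t/k])$ for $0<t<1$. This bin contributes $\min_c\int_0^1(N-c)^2$ to $ke_k(F)$. We claim that

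$$\min_c\int_0^1(N-c)^2\le\frac{4w}m+3\int_0^1N(w-N). \tag{9}$$

The left side is at most $w^2$, so we may assume $w>4/m$. The interval $[m(F(a)+w/4),\,m(F(a)+3w/4)]$ has length $mw/2$. It contains a multiple $i$ of the largest power of two not exceeding that length, and then $q_i>mw/4$.

Since $F(a)<i/m<F(b-)$, we have $\xi_i\in(a,b)$. With $t^*=k(\xi_i-a)$,

$$\min(t^*,1-t^*)=\langle k\xi_i\rangle\le\frac4{mw}.$$

For $t\ge t^*$ we have $N\ge w/4$, hence $w-N\le3N$. For $t<t^*$ we have $N\le3w/4$, hence $N\le3(w-N)$. Therefore

$$\int_0^1(w-N)^2\le t^*w^2+3\int_0^1N(w-N),\qquad\int_0^1N^2\le(1-t^*)w^2+3\int_0^1N(w-N).$$

One of these two bounds gives (9).

By Fubini's theorem, $\int_0^1N(w-N)=\iint_{a<x<y<b}k(y-x)\,\mu(dx)\mu(dy)$. Summing (9) over the bins, we find for $k\in\mathcal B\cap[2^s,2^{s+1})$ that

$$ke_k(F)\le\frac4m+3Z_s,\qquad Z_s=\iint_{0<y-x<2^{-s}}2^{s+1}(y-x)\,\mu(dx)\mu(dy).$$

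For fixed $x<y$, the integrands sum over $s$ to at most $4$. Also $(\mu\otimes\mu)(x<y)\le1/2$. Thus $\sum_sZ_s\le2$, and at most $2m$ of the $Z_s$ exceed $1/m$. With at most $3m$ exceptions, every block therefore contains a $k$ with $ke_k(F)\le7/m$.

Now let $V=V_p(f)>0$, and let $V^pF(x)$ be the $p$th power of the $p$-variation of $f$ on $[0,x]$. As is classical, superadditivity gives $|f(y)-f(x)|\le V|F(y)-F(x)|^{1/p}$. After a change at countably many points, $F$ is a distribution function.

Let $\Delta_j(t,t')=|F((j+t)/k)-F((j+t')/k)|$, so that $\sum_j\Delta_j\le1$. By (2) and Hölder's inequality,

$$ke_k(f)\le\frac{V^2}2\sum_j\iint\Delta_j^{1+\theta}\le V^2\Big(\frac12\sum_j\iint\Delta_j\Big)^{1-\theta}\Big(\frac12\sum_j\iint\Delta_j^2\Big)^\theta\le V^2\big(ke_k(F)\big)^\theta .$$

The result for $F$ completes the proof. $\square$

PROOF OF PROPOSITION 2. We use bracketing as in Wong and Shen (1995), and prior mass arguments as in Ghosal, Ghosh and van der Vaart (2000) and Castillo (2008). For both priors, $f_{k,\mathbf w}=\sum_jw_j\phi_{j,k}$ with fixed probability densities $\phi_{j,k}$. Put $f_*=\inf f_0$, $f_k^0=f_{k,\mathbf w_k^0}$ and $\Lambda(f)=\prod_i(f/f_0)(X_i)$. Throughout, $n$ is large.

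On each bin, $f_k^0$ is a convex combination of the means of $f_0$ over that bin and its neighbors. Hence $f_k^0\ge f_*$ and $\|f_0-f_k^0\|_2^2\le3V_p(f_0)^2/k$. This gives the bounds on $t_n$.

*The denominator.* Let $k$ attain the minimum defining $t_n$, so that $k=O(\sqrt n)$. Consider the weights whose first $k-1$ coordinates are within $n^{-3}$ of those of $\mathbf w_k^0$. They satisfy $\mathbf w\ge(1-1/n)\mathbf w_k^0$ coordinatewise, so $\Lambda(f_{k,\mathbf w})\ge\Lambda(f_k^0)/4$.

On this set the Dirichlet density is at least $\frac12\prod_jw_j^{\bar\alpha}/\Gamma(\alpha_{j,k})$, where $w_j\ge f_*/(2k)$ and $\Gamma(\alpha_{j,k})\lesssim k^\nu$. By (1), the set has $\pi$-measure at least $e^{-ck\log n}\ge e^{-ct_n}$ for a constant $c$. Moreover,

$$E\big[1/\Lambda(f_k^0)\big]=\Big(1+\int\frac{(f_0-f_k^0)^2}{f_k^0}\Big)^n\le e^{t_n/f_*}.$$

Since $e^{-2t_n}\le n^{-2}$, Markov's inequality and the Borel–Cantelli lemma give a constant $C_1$ such that, almost surely for large $n$,

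$$\int\Lambda\,d\pi\ge e^{-C_1t_n}. \tag{10}$$

*Negligible sets.* Call a sequence of sets negligible if its posterior probability is eventually at most $e^{-2t_n}$, almost surely. Because $E\Lambda(f)\le1$, (10) and Markov's inequality show that

$$\text{sets of prior probability at most }e^{-(C_1+4)t_n}\text{ are negligible.} \tag{11}$$

Next let $t_n/\log n\le\bar k_n\le n$ and $T=C_2\bar k_n\log n$, where $C_2=\max(28,2C_1+4)$. We claim that

$$\{(k,\mathbf w):\ k\le\bar k_n,\ \ n\,d_H^2(f_0,f_{k,\mathbf w})>T\}\text{ is negligible.} \tag{12}$$

For $(k,\mathbf w)$ in this set, round each weight up to a multiple of $n^{-3}$, obtaining $\mathbf u$. At most $n^{5\bar k_n}$ pairs $(k,\mathbf u)$ arise. They satisfy $f_{k,\mathbf w}\le f_{k,\mathbf u}$ and

$$\int\sqrt{f_{k,\mathbf u}f_0}\le\int\sqrt{f_{k,\mathbf w}f_0}+\|\mathbf u-\mathbf w\|_1^{1/2}\le1-\frac T{2n}+\frac1n.$$

By Markov's inequality for $\Lambda^{1/2}$, some $\Lambda(f_{k,\mathbf u})$ exceeds $e^{-T/2}$ with probability at most $n^{5\bar k_n}e^{1-T/4}\le e\,n^{-2}$. Together with (10), this proves (12).

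*Prior mass of small balls.* There is a constant $C_3$ such that, for all small $\zeta$ and all $k$,

$$\pi_k\big(\|f_{k,\mathbf W}-f_0\|_1\le\zeta\big)\le2^k(C_3\zeta)^{k/8-1}. \tag{13}$$

To see this, note that the vector of bin masses of $f_{k,\mathbf w}$ is $\mathbf q(\mathbf w)=\frac34\mathbf w+\frac14H\mathbf w$. Here $H$ is tridiagonal and doubly stochastic, and is the identity for histograms. Hence $\|\mathbf q(\mathbf w)-\mathbf q(\mathbf u)\|_1\ge\|\mathbf w-\mathbf u\|_1/2$.

Fix $\mathbf u$ in the set in (13), which we may assume nonempty. For $\zeta\le f_*/8$, at least $3k/4$ coordinates of $\mathbf q(\mathbf u)$ are at least $f_*/(2k)$. The same lower bound then holds for at least $k/4$ coordinates of $\mathbf u$.

Any $\mathbf w$ in the set has $\|\mathbf w-\mathbf u\|_1\le4\zeta$, so $|w_j-u_j|>32\zeta/k$ for at most $k/8$ indices. Thus $|\log(w_j/u_j)|\le128\zeta/f_*$ on some set $\mathcal I$ of at least $k/8$ indices.

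Write $W_j=Y_j/\sum_iY_i$ with independent $Y_j\sim\mathrm{Gamma}(\alpha_{j,k},1)$. The densities of the $\log Y_j$ are bounded in terms of $\bar\alpha$. Fix $\mathcal I$ and condition on one $Y_j$ with $j\in\mathcal I$. Each of the other $\log Y_j$, $j\in\mathcal I$, must then fall in a given interval of length $512\zeta/f_*$. Summing over $\mathcal I$ gives (13).

*Conclusion.* By (1) and (11), $\{k>C_4t_n\}$ is negligible for large $C_4$. By (12) with $\bar k_n=C_4t_n$ and the inequality $\|f-g\|_1\le2d_H(f,g)$, so is

$$\{k\le C_4t_n,\ \|f_{k,\mathbf w}-f_0\|_1>n^{-1/5}\}.$$

For $\zeta=n^{-1/5}$, the right side of (13) is at most $n^{1-k/50}$. With $C_5=50(C_1+5)$, (11) then shows that

$$\{k>C_5t_n/\log n,\ \|f_{k,\mathbf w}-f_0\|_1\le n^{-1/5}\}$$

is negligible. Apply (12) once more, with $\bar k_n=C_5t_n/\log n$. The four negligible sets cover $G_n^c$ for $C=C_2C_5$, and $4e^{-2t_n}\le1/n$. $\square$

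PROOF OF PROPOSITION 3. Put $a_r=2^{-r/p}$, $\ell_r=2^{-L_r}$ and $Q_r=2^{2^{r+3}}$.

*A random Cantor measure.* For each binary word $v$ of length $r\ge1$, let $U_v$ be uniform on $\{0,1/Q_r,\dots,1-1/Q_r\}$, all independent. Set $x_\emptyset=0$ and

$$x_{vb}=x_v+(1+4b+U_{vb})\,\ell_{|v|+1}\quad(b=0,1),\qquad I_v=[x_v,\ x_v+8\ell_{|v|+1}].$$

Then $I_\emptyset=[0,1]$. Since $8\ell_{r+1}\le\ell_r$, an interval $I_v$ with $|v|=r$, enlarged by $\ell_r$ on both sides, stays inside its own half of its parent interval. These enlarged intervals therefore do not overlap.

Let $\mu$ be the probability measure with $\mu(I_v)=2^{-|v|}$. Its distribution function $F$ is continuous and maps $I_v$ onto a dyadic interval of length $2^{-|v|}$.

Put $\tau=2^{-10}$ and $\eta=2^{-35/\tau}/12$. Call $v$ *$k$-aligned* if $\langle kx_v\rangle\le\eta$. We claim that, almost surely for all large $r$,

$$\text{for each integer }k\in J_r\text{ and }s\in\{r,r+1\},\text{ at most }\tau2^s\text{ words of length }s\text{ are }k\text{-aligned.} \tag{14}$$

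The range $J_r$ may be too long for a direct union bound, so we group its integers into classes according to the values

$$\big\lfloor2^rQ_s\{k\ell_s/Q_s\}\big\rfloor,\qquad1\le s\le r+1.$$

For large $r$ there are at most $2^{r(r+1)}\prod_{s\le r+1}Q_s\le2^{33\cdot2^r}$ classes, and they are nonrandom. If $|v|\le r+1$, then $x_v=\sum_{s\le r+1}n_s\ell_s/Q_s$ with integers $0\le n_s<6Q_s$. For $k,k'$ in one class and $r$ large, it follows that

$$\langle(k-k')x_v\rangle\le6(r+1)2^{-r}\le\eta.$$

Fix a representative $k$ of a class, and let $b$ be $0$, $1$ or the empty word. Condition on all variables indexed by words of length other than $r$. The $2^r$ numbers $kx_{vb}$, $|v|=r$, are then independent, and each equals a constant plus $k\ell_rU_v$.

We have $k\ell_r\ge1$ and, for large $r$, $k\ell_r/Q_r\le\eta$. Comparing $U_v$ with a continuous uniform variable shows that $\langle kx_{vb}\rangle\le2\eta$ has conditional probability at most $12\eta$. If (14) fails, this event occurs for more than $\tau2^r$ words $v$, for some representative $k$ and some $b$. The probability of that is at most

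$$3\cdot2^{33\cdot2^r}\cdot2^{2^r}(12\eta)^{\tau2^r}=3\cdot2^{-2^r}.$$

The Borel–Cantelli lemma proves the claim. We fix a realization for which it holds.

*The density.* We define $\psi$ on the dyadic rationals, starting from $\psi(0)=0$ and $\psi(1)=1$, so that its increment $\Delta$ over each dyadic interval of length $2^{-r}$ satisfies $a_r\le|\Delta|\le3a_r$. If $|\Delta|\ge2a_{r+1}$, give both halves of the interval the increment $\Delta/2$. Otherwise give them $\Delta+\mathrm{sgn}(\Delta)a_{r+1}$ and $-\mathrm{sgn}(\Delta)a_{r+1}$. The required bounds persist because $a_{r+1}\ge a_r/2$.

An interval with dyadic endpoints is a union of dyadic intervals, at most two of each length. Hence $|\psi(u)-\psi(u')|\le21|u-u'|^{1/p}$, and $\psi$ extends continuously to $[0,1]$. For $p=1$, $\psi$ is the identity. Put

$$f_0=1+\frac1{42}\Big(\psi\circ F-\int_0^1\psi\circ F\Big).$$

Then $|f_0(x)-f_0(y)|\le\frac12|F(x)-F(y)|^{1/p}$. So $f_0$ is a continuous density in $\mathcal V_p$ with values in $[1/2,3/2]$, nondecreasing for $p=1$.

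If $k\ge2^{L_r}$, each bin meets at most one $I_v$ with $|v|=r$, so $\mu(A_{j,k})\le2^{-r}$. The oscillation of $f_0$ on a bin is then at most $a_r/2$, and

$$ke_k(f_0)\le\sum_j\mu(A_{j,k})^{1+\theta}\le2^{-r\theta}.$$

This is (i).

*Mixtures.* Put $h_0=\eta/(2\bar k)$. If $8\ell_{r+1}\le h_0$, take $s=r$ and $h=h_0$. Otherwise take $s=r+1$ and $h=h_0/8$. Since $\bar k\ell_r\ge1$ and $\bar k\ell_{r+2}\le2^{-2^{r+1}}$, in both cases $8\ell_{s+1}\le h\le\ell_s$ for large $r$.

Let $|v|=s$, write $I_v=[x_v,z_v]$, and let $0<t<h$. Because $F$ is constant within distance $\ell_s$ on either side of $I_v$,

$$a_r/84\le|f_0(z_v+t)-f_0(x_v-t)|\le a_r.$$

If $v$ is not $k$-aligned, then $g_k(z_v+t)=g_k(x_v-t)$, since both points lie within $2h\le\eta/k$ of $x_v$. If $v$ is $k$-aligned, these two values differ by at most $3a_r$.

Write $g=\sum_k\omega_kg_k$, and let $\omega(v)$ be the total weight of the $k$ for which $v$ is $k$-aligned. By (14), the average of $\omega(v)$ over words of length $s$ is at most $\tau$. At least half of these words therefore have $\omega(v)\le2\tau$. For them,

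$$|g(z_v+t)-g(x_v-t)|\le6\tau a_r\le a_r/168,$$

and so

$$(g-f_0)^2(z_v+t)+(g-f_0)^2(x_v-t)\ge\tfrac12(a_r/168)^2.$$

The intervals $[x_v-h,z_v+h]$ do not overlap. Integrating over $t$ and summing over these words gives

$$\|g-f_0\|_2^2\ge2^{r-2}h\,(a_r/168)^2.$$

Since $h\ge\eta/(16\bar k)$ and $2^ra_r^2=2^{-r\theta}$, this proves (ii). $\square$
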